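# On the Exact Order of the Translation Error of Cycle-Consistent ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A translator in a cycle-consistent network must carry $m$ observations in $\mathbb R^k$ onto $n$ unpaired observations in $\mathbb R^d$. For ReLU networks of width $W$ and depth $L$, Chakrabarty and Das bounded the resulting Wasserstein error by a multiple of $m^{-1/k}+(WL)^{-2/k}$, provided $dn\lesssim W^2L$. We replace this bound by a two-sided estimate. For sufficiently large networks whose depth is at most polynomial in their width, and for $dn\le W^2L^2\log W$, the least expected error has order

$$\frac{\rho^{1-1/d}}{m}+\mathbf 1\{dn\gtrsim W^2L\}\;n^{-1/d}\exp\Big(-\Theta\Big(\frac{W^2L^2\log W}{dn}\Big)\Big),\qquad \rho=\operatorname{dist}(m,n\mathbb Z).$$

This holds for each admissible pair of laws, with unrestricted weights and dimension-free constants. We also treat larger target samples, translators that do not see the source sample, and the full objective with its pointwise cyclic loss.

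## 1 Introduction

Cycle-consistent networks [2] learn maps between two domains from unpaired samples. Each map should turn one sample into a copy of the other, and the two maps should undo each other. A basic question is how well a given architecture can meet these demands.

Chakrabarty and Das [1, Theorem 1] gave the following answer. If $W\ge 7d+1$, $L\ge3$ and

$$n\le \frac{W-d-1}{2}\Big\lfloor\frac{W-d-1}{6d}\Big\rfloor\Big\lfloor\frac L2\Big\rfloor+2,\tag{1}$$

then some ReLU translator has expected 1-Wasserstein error at most a multiple of

$$(k^2m)^{-1/k}+\sqrt k\,(WL)^{-2/k}.\tag{2}$$

This leaves open whether either term is necessary, and what happens once (1) fails. We address both questions.

- Under (1), the error is almost surely at most $8\rho^{1-1/d}/m$, and this order is optimal. There is no approximation term, and the source dimension plays no role [Corollary (1), Lemma (2)].
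- Beyond (1), over a range of $n$ longer by a factor of order $L\log W$, the additional error is exponentially small in $W^2L^2\log W/(dn)$ [Theorem (1a)].
- A lower bound of the same form holds for every absolutely continuous target, however large the weights [Theorem (1b)].
- Adding the pointwise cyclic loss changes only the constants, even when $d\ne k$ [Theorem (2)].

## 2 Related work

Condition (1) comes from Yang, Li and Wang [3], who generate any $n$-point law to arbitrary accuracy when $dn\lesssim W^2L$. They deduce the rate $(W^2L)^{-1/d}$ for general targets. The GAN analysis in [4] uses the same mechanism. Huang, Pang, Wang and Lin [5] obtain sharp rates for a single repeated layer. We use their packing by pairs of cells and, like them, separate generators on randomly drawn inputs. Sun, Shen and Feng [6] bound the excess risk of CycleGAN in equal dimensions. To our knowledge, no earlier work determines the two-sample error.

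Our construction uses bit extraction [7, 8, 9, 10], the small-table device of [11], and space-filling tours [12]. The closest storage results concern labelled data [13, 14], where the constructions spend at least order $\log n$ bits per point. Unpaired data can be reordered, which removes this cost.

For bounded weights, Ou and Bölcskei [15] prove an entropy bound in which depth and precision contribute additively. For unrestricted weights, the pseudo-dimension bounds of [8] give a product, which is too weak for our exponential regime. We obtain an additive bound by combining the layerwise counting of [7, 8] with the component counting of Warren [16] and Karpinski and Macintyre [17].

The rate $m^{-1/d}$ for approximation by $m$ equally weighted points is known [18]. Lemma (1) adds the dependence on $m$ modulo $n$. Theorem (2) builds on the observation of Chu, Zhmoginov and Sandler [19] that CycleGAN can hide its input in a small perturbation of its output.

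## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the maximum norm, $\log$ for the binary logarithm, and $\wedge,\vee$ for minimum and maximum. Using the $\ell^1$ norm instead changes errors in $\mathbb R^d$ by a factor of at most $d$.

**Definition 1** (ReLU network). $\Phi(W,L)$ is the class of networks with activation $\sigma(t)=t\vee0$, between one and $L$ hidden layers, at most $W$ units per hidden layer, and arbitrary real weights. We write $\bar\phi$ for $\phi$ with each output clipped to $[0,1]$.

**Definition 2** (Wasserstein norm). For a signed measure $\xi$ of total mass zero, $\|\xi\|=\sup\int f\,d\xi$, the supremum being over 1-Lipschitz $f$. By duality, $\|\alpha-\alpha'\|$ is the least cost of transporting $\alpha$ to $\alpha'$.

We use four published facts.

**(P1)** [3, Lemma 3.1] Let $W\ge7d+1$ and $L\ge2$. The class $\Phi(W,L)$ contains every continuous piecewise linear map $\mathbb R\to\mathbb R^d$ that is constant on both unbounded pieces and has at most $(W-d-1)\lfloor\frac{W-d-1}{6d}\rfloor\lfloor\frac L2\rfloor+2$ breakpoints.

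**(P2)** The Hilbert curve is a surjection $H:[0,1]\to[0,1]^d$ that maps consecutive dyadic intervals of length $2^{-jd}$ onto adjacent cubes of side $2^{-j}$. Hence $|H(t)-H(t')|\le4|t-t'|^{1/d}$.

**(P3)** [20] Given at most $S$ polynomials of degree at most $D$ on $\mathbb R^P$, with $S\ge P$, the realizations of all their sign conditions have at most $(8eSD/P)^P$ connected components in total.

**(P4)** [21, Proposition 1] Probability measures on $[0,1]^d$ satisfy $\|\alpha-\alpha'\|\le\sum_{j\ge1}2^{1-j}\sum_Q|\alpha(Q)-\alpha'(Q)|$, where $Q$ runs over the dyadic partition of side $2^{-j}$.

### 3.2 Problem setup

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent, with $n\ge2$ and empirical laws $\hat\mu_n,\hat\nu_m$. Define

$$\mathcal T_{\rm fit}=\mathbb E\inf_{\phi\in\Phi(W,L)}\|\hat\mu_n-\phi_\#\hat\nu_m\|,\qquad \mathcal T_{\rm new}=\mathbb E_X\inf_{\phi\in\Phi(W,L)}\mathbb E_Y\|\hat\mu_n-\phi_\#\hat\nu_m\|.$$

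The first is the optimal sample translation loss. In the second, the translator may depend on $\hat\mu_n$ and $\nu$ but not on the source sample, like the one built in [1]. The bound (2) can be read as a statement about either, so we treat both.

## 4 Theoretical analysis

### 4.1 Data distributions

**Assumption 1.** The laws $\mu$ and $\nu$ live on $[0,1]^d$ and $[0,1]^k$, and for some $A\ge8$:

1. $\mu$ has a density $p_\mu$ with $\mu\{p_\mu\le A^d\}\ge7/8$;
2. the first coordinate of $Y\sim\nu$ has a density bounded by $A$.

Every absolutely continuous $\mu$ meets the first condition for some $A$. A compactly supported Sobolev density on $\mathbb R^k$ of order at least one has marginals in $W^{1,1}(\mathbb R)$, and these are bounded. After rescaling, the Sobolev laws of [1] are therefore covered. The lower bounds use only the first condition, and the upper bounds only the second.

We call $X_i$ *regular* if $p_\mu(X_i)\le A^d$. For every $z$ and $r$,

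$$\mathbb P(X_i\text{ is regular and }|X_i-z|\le r)\le(2Ar)^d.\tag{3}$$

### 4.2 Class of discriminator functions

The critics are all 1-Lipschitz functions, as in [1, Theorem 1]. Clipping is 1-Lipschitz and fixes the cube, so replacing $\phi$ by $\bar\phi$ never increases the error.

### 4.3 Translation guarantees

Put $\rho=\operatorname{dist}(m,n\mathbb Z)$, so that $\rho\le m\wedge(n/2)$. The errors caused by sampling are

$$\mathsf S_{\rm fit}=\frac{\rho^{1-1/d}}m\quad(\text{zero if }\rho=0),\qquad \mathsf S_{\rm new}=\frac{(n\wedge m)^{1/2-1/d}}{\sqrt m}.$$

The architecture enters through

$$N_0=\frac{W^2L}d,\qquad K=N_0L\log\frac Wd,\qquad K^*=N_0L\min\{\log(WL),W\},$$

and the error it causes has the form

$$\mathsf R(x,a)=(n\wedge x)^{-1/d}\,e^{-ax/n}\,\mathbf 1\{n>aN_0\}.$$

**Theorem 1.** *Let Assumption 1 hold. Take $\star={\rm fit}$ and $d\ge1$, or $\star={\rm new}$ and $d\ge3$. There are constants $0<c\le1\le C$, depending only on $A$, such that the following hold whenever $W\ge Cd$ and $L\ge C$.*

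*(a) For all $n,m,k$,*
$$\mathcal T_\star\le C\,[\mathsf S_\star+\mathsf R(K,c)].$$

*(b) If $k\le WL$ and $n\le2^dK^*$, then*
$$\mathcal T_\star\ge c\,[\mathsf S_\star+\mathsf R(K^*,C)].$$

*(c) If $k\le WL$ and $n>2^dK^*$, then for each $\nu$ the inequality in (b) holds for some $\mu$ with $p_\mu\le8^d$.*

If $W\ge d^2$ and $L\le W^\gamma$, then $K\le K^*\le2(1+\gamma)K$, so the bounds match. They also match at any fixed admissible width as $L$ grows.

*Proof of Theorem 1.* We treat the two terms separately. The lemmas are proved in the Appendix.

**The sampling term.** The remainder $\rho$ appears for a reason valid in every metric space.

**Lemma 1** (Periodicity). *Let $\alpha=\frac1n\sum_{i\le n}\delta_{x_i}$ on a metric space $E$. For integers $t\ge0$, let $q(t)=\inf\|t\alpha-Z\|$ over sums $Z$ of $t$ Dirac masses in $E$. Then $q(\rho)/2\le q(m)\le2q(\rho)$.*

Let $\hat\mu_m^*$ be the empirical law of $m$ independent draws from $\hat\mu_n$, and put $\beta=\mathbb E[\|\hat\mu_n-\hat\mu_m^*\|\mid X]$.

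**Lemma 2.**

*(i) There is always a probability measure $\pi$ on $\{X_1,\dots,X_n\}$, with weights in $\mathbb Z/m$, such that $\|\hat\mu_n-\pi\|\le8\mathsf S_{\rm fit}$.*

*(ii) $\mathbb E\inf_\pi\|\hat\mu_n-\pi\|\ge c\,\mathsf S_{\rm fit}$, the infimum being over averages of $m$ Dirac masses in $\mathbb R^d$.*

*(iii) If $d\ge3$, then $c\,\mathsf S_{\rm new}\le\mathbb E\beta\le C\,\mathsf S_{\rm new}$.*

Fix the target sample and $\phi$, and let $a=\|\hat\mu_n-\phi_\#\nu\|$. Couple each $\phi(Y_j)$ optimally with a draw from $\hat\mu_n$, independently over $j$. Then $\mathbb E\|\hat\mu^*_m-\phi_\#\hat\nu_m\|\le a$. The triangle inequality and Jensen's inequality give

$$a\vee(\beta-a)\le\mathbb E_Y\|\hat\mu_n-\phi_\#\hat\nu_m\|\le\beta+a.\tag{4}$$

The left side is at least $\beta/2$. With Lemma (2), this proves $\mathcal T_\star\ge c\,\mathsf S_\star$ in both cases.

**The upper bound.** We next store a discrete law in a network.

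**Lemma 3.** *There is an absolute integer $C_1$ with the following property. Let $V\ge2$ and $\ell\ge1$ be integers, and let $\pi$ be a fixed probability measure on at most $N$ points of $[0,1]^d$. Let $\zeta=\nu$ or, if the weights of $\pi$ lie in $\mathbb Z/m$, $\zeta=\hat\nu_m$. Put*
$$\mathcal E=\mathbb E\inf_{\phi\in\Phi(C_1dV,\,C_1\ell)}\|\pi-\phi_\#\zeta\|.$$

*(i) If $N\le dV^2\ell$, then $\mathcal E=0$.*

*(ii) If an integer $b$ satisfies $1\le b\le\ell\log V$ and $Nb\le dV^2\ell^2\log V$, then $\mathcal E\le14A\,N^{-1/d}2^{-b}$.*

Take $V=\lfloor W/(C_1d)\rfloor$ and $\ell=\lfloor L/C_1\rfloor$. Put $N_1=dV^2\ell$ and $K_1=N_1\ell\log V$. Then $N_1\ge cN_0$ and $cK\le K_1\le K$.

Condition on the target sample. For $\mathcal T_{\rm fit}$, take $\pi$ from Lemma (2i) and $\zeta=\hat\nu_m$. For $\mathcal T_{\rm new}$, take $\pi=\hat\mu_n$ and $\zeta=\nu$, and use (4). In both cases it remains to show $\mathcal E\le C\,\mathsf R(K,c)$.

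- If $n\le N_1$, then $\mathcal E=0$.
- If $N_1<n\le K_1$, take $N=n$ and $b=\lfloor K_1/n\rfloor$. This gives $\mathcal E\le28A\,n^{-1/d}2^{-K_1/n}$.
- If $n>K_1$, put $N=\lfloor K_1\rfloor$. Move the atoms of $\pi$ to the centres of a grid of $\lfloor N^{1/d}\rfloor^d$ cells, at cost at most $N^{-1/d}$. Taking $b=1$ gives $\mathcal E\le CK^{-1/d}$, which suffices because $K/n$ is bounded.

This proves (a).

**The lower bounds.** We need to count the laws that a network can generate.

**Lemma 4.** *Let $W\ge d\vee2$, $k\le WL$ and $0<\varepsilon\le1/2$. For every probability measure $\zeta$ on $[0,1]^k$, the family $\{\bar\phi_\#\zeta:\phi\in\Phi(W,L)\}$ has an $\varepsilon$-net $\mathcal N$ with*
$$\ln|\mathcal N|\le Cd\,\big(K^*+N_0\ln(1/\varepsilon)\big),$$
*where $C$ is absolute.*

Let $\zeta=\hat\nu_m$ or $\zeta=\nu$, and condition on it. By (4), it suffices in both cases to bound $\Delta=\inf_\phi\|\hat\mu_n-\phi_\#\zeta\|$ from below. If $\Delta<\varepsilon$, then $\|\hat\mu_n-\pi\|\le2\varepsilon$ for some $\pi\in\mathcal N$.

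Put $\varepsilon=n^{-1/d}e^{-t}/(32A)$ with $t>0$. Let $\mathcal G$ be the event that at most $n/4$ observations are irregular. Markov's inequality gives $\mathbb P(\mathcal G)\ge1/2$.

Fix $\pi$. If any $n$-point empirical law lies within $2\varepsilon$ of $\pi$, fix one, with atoms $z_1,\dots,z_n$. When $\|\hat\mu_n-\pi\|\le2\varepsilon$, the mean distance from the $X_i$ to $\{z_j\}$ is at most $4\varepsilon$. On $\mathcal G$, at least $n/2$ observations are then both regular and within $16\varepsilon$ of some $z_j$. By (3), each observation has this property with probability at most $n(32A\varepsilon)^d=e^{-dt}$. Hence

$$\mathbb P(\mathcal G,\ \Delta<\varepsilon)\le|\mathcal N|\,2^ne^{-dnt/2}.\tag{5}$$

For $n\ge N_0$ we have $N_0\ln n\le N_0\ln N_0+n\le CK^*+n$. Lemma (4) therefore gives $\ln|\mathcal N|\le C_2d(K^*+n+N_0t)$, with $C_2\ge1$ depending only on $A$.

Suppose $n\ge4C_2N_0$, and take $t=4(C_2+3)(1+K^*/n)$. The right side of (5) is at most $e^{-2n}<1/4$, so

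$$\mathbb E\Delta\ge\varepsilon/4\ge c\,n^{-1/d}e^{-CK^*/n}.\tag{6}$$

This proves (b), because $(n\wedge K^*)^{-1/d}\le2n^{-1/d}$ there.

For (c), let $N=\lceil C_3dK^*\rceil$ with $C_3$ a large absolute constant. Since $d^{1/d}\le2$, we have $N^{-1/d}\ge c(K^*)^{-1/d}$. Thus (6) settles the case $n\le N$, and we may assume $n>N$.

Put $J=\lceil(2N)^{1/d}\rceil$ and form $N$ disjoint pairs of cells in the grid of side $1/J$. Select one cell from each pair by a fair coin. Let $\mu$ be uniform on the concentric cubes of side $1/(2J)$ inside the selected cells. Its density is $(2J)^d/N\le8^d$.

Let $s_j$ be the fraction of the sample that falls in pair $j$. These fractions are independent of the coins, and $\mathbb E\sum s_j^2\le2/N$. So $\sum s_j^2\le4/N$ with probability at least $1/2$.

Given $\pi$, guess in each pair the cell of larger $\pi$-mass, with a fixed rule for ties. In a transport from $\hat\mu_n$ to $\pi$, mass that leaves its cell travels at least $1/(4J)$. For a wrongly guessed pair, $s_j$ is at most the mass leaving the selected cell plus the mass entering the other cell. Therefore

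$$\sum_{j\text{ wrong}}s_j\le8J\,\|\hat\mu_n-\pi\|.$$

Now take $\varepsilon=1/(64J)$. If $\|\hat\mu_n-\pi\|\le2\varepsilon$, the left side is at most $1/4$, while its mean over the coins is $1/2$. Given fractions with $\sum s_j^2\le4/N$, Hoeffding's inequality bounds this probability by $e^{-N/32}$.

Lemma (4) gives $\ln|\mathcal N|\le CdK^*(1+\ln C_3)\le N/64$ for large $C_3$. Hence $\mathbb P(\Delta\ge\varepsilon)\ge1/4$. After averaging over $\zeta$, some outcome of the coins has $\mathbb E\Delta\ge\varepsilon/4\ge c(K^*)^{-1/d}$. ∎

In the original range, the constant can be made explicit.

**Corollary 1.** *Let $W\ge7d+1$ and $L\ge2$, and let (1) hold. Almost surely, some $\phi\in\Phi(W,L)$ satisfies $\|\hat\mu_n-\phi_\#\hat\nu_m\|\le8\mathsf S_{\rm fit}$.*

**Remark 1** (Comparison with (2)). In the ranges of Theorem (1), both sampling terms are at most $m^{-1/d}$, and hence at most $m^{-1/k}$ when $k\ge d$. For fixed $n$ they are $O(1/m)$ and $O(m^{-1/2})$ respectively.

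When $k<d$, the constant in (2) cannot be independent of $n$. Indeed, for $n=2m$, Lemma (2ii) forces an error of order $m^{-1/d}$ however large the network is. The proof in [1] absorbs a Lipschitz constant for the translator into its implied constant.

**Remark 2** (Size of the network). Let $m=n$, $W\ge d^2\vee k$ and $L\le W^\gamma$, and let $\varepsilon$ be at most a small constant times $n^{-1/d}$. By (a) and (6), up to constant factors, $\mathcal T_{\rm fit}\le\varepsilon$ exactly when

$$W^2L\gtrsim dn\qquad\text{or}\qquad W^2L^2\log W\gtrsim n\log\frac1{n\varepsilon^d}.$$

### 4.4 Cycle consistency analysis

For $\lambda_1,\lambda_2>0$, the full sample objective is

$$\mathcal J(F,G)=\frac1n\sum_i|X_i-G(F(X_i))|+\frac1m\sum_j|Y_j-F(G(Y_j))|+\lambda_1\|\hat\mu_n-G_\#\hat\nu_m\|+\lambda_2\|\hat\nu_m-F_\#\hat\mu_n\|.$$

In the next statement, a prime means that $(\mu,n,d)$ and $(\nu,m,k)$ are exchanged.

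**Theorem 2.** *Let Assumption 1 hold in both directions. There are $c,C>0$, depending on $A,d,k,\lambda_1,\lambda_2$, such that for $W,L\ge C$,*

$$\lambda_1\mathcal T_{\rm fit}+\lambda_2\mathcal T'_{\rm fit}\le\mathbb E\inf_{F,G\in\Phi(W,L)}\mathcal J(F,G)\le C\big[\mathsf S_{\rm fit}+\mathsf R(K,c)+\mathsf S'_{\rm fit}+\mathsf R'(K',c)\big].$$

The optimal objective thus obeys the bounds of Theorem (1), summed over the two directions. The proof makes an arbitrary pair of translators nearly cycle-consistent while barely moving their outputs on the data. With unrestricted weights, a small cyclic loss therefore says little about which correspondence has been learned.

## 5 Conclusion and Future Work

The translation error has two parts. One is set by the sample sizes and the target dimension. The other is absent while the parameters comfortably outnumber the target coordinates, and afterwards is governed by the number of bits available per coordinate.

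**Remaining gaps:** The quantities $K$ and $K^*$ can differ by an unbounded factor. This happens when the width grows and the depth is superpolynomial in it, or when $d$ grows and $W=d^{1+o(1)}$. The first gap is also open for function approximation [10]. We have not evaluated $\mathcal T_{\rm new}$ for $d\le2$.

**Training:** Like [1, Theorem 1], our upper bounds assert existence. They use large weights of high precision, and we make no claim that gradient methods find them.

## Appendix

***Proof of Lemma (1).*** For $t\in\mathbb Z$, define $q^\pm(t)$ like $q(t)$, but allow every finitely supported, integer-valued signed measure $Z$ of total mass $t$. This function is even. It has period $n$ because $n\alpha$ is integer-valued. Thus $q^\pm(m)=q^\pm(\rho)$. Since $q^\pm\le q$, it suffices to prove $q(t)\le2q^\pm(t)$ for $t\ge0$.

Write $Z=\sum_{j\le t+a}\delta_{v_j}-\sum_{i\le a}\delta_{u_i}$, and let $D=\|t\alpha-Z\|$. There is a transport of cost $D$ from $t\alpha+\sum_i\delta_{u_i}$ to $\sum_j\delta_{v_j}$. The part leaving the $u_i$ is a nonnegative $a\times(t+a)$ matrix with row sums one, column sums at most one, and cost at most $D$.

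Complete this matrix to a doubly stochastic one. By Birkhoff's theorem, the original matrix is a convex combination of injections. So some injection $\iota$ has $\sum_i\operatorname{dist}(u_i,v_{\iota(i)})\le D$. Delete each $u_i$ together with $v_{\iota(i)}$. What remains is a sum $Z'$ of $t$ Dirac masses with $\|Z-Z'\|\le D$. Hence $\|t\alpha-Z'\|\le2D$. ∎

***Proof of Lemma (2).*** Parts (i) and (ii) are trivial if $\rho=0$, so for these parts assume $\rho\ge1$.

(i) Take $E=\{X_1,\dots,X_n\}$. Write $X_i=H(t_i)$ and order the points by $t_i$. Cut $\rho\hat\mu_n$ into $\rho$ consecutive blocks of unit mass, splitting atoms where needed. The parameter ranges of the blocks have lengths $l_j$ with $\sum l_j\le1$. Move each block to one of its own points. By (P2) and concavity,
$$q(\rho)\le4\sum_jl_j^{1/d}\le4\rho^{1-1/d}.$$
Apply Lemma (1) and divide by $m$. The infimum is attained because $E$ is finite.

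(ii) Take $E=\mathbb R^d$. Let $M_i(r)$ count the indices $j\ne i$ with $|X_j-X_i|\le r$. Conditioning on $X_j$ in (3) gives

$$\mathbb E\big[M_i(r)\mathbf 1\{X_i\text{ regular}\}\big]\le n(2Ar)^d.\tag{7}$$

Put $r=(16\rho)^{-1/d}/(4A)$. Call $X_i$ *good* if it is regular and $1+M_i(2r)\le n/(2\rho)$. A regular point that is not good has $M_i(2r)\ge\lfloor n/(2\rho)\rfloor\ge n/(4\rho)$. By (7), this occurs with probability at most $1/4$. So each point is good with probability at least $5/8$.

A ball of radius $r$ that contains a good point contains at most $n/(2\rho)$ observations. Any $\rho$ balls of radius $r$ therefore cover at most $n/2$ good points. Each remaining good point has mass $\rho/n$ under $\rho\hat\mu_n$, and this mass must travel at least $r$. Hence $\mathbb Eq(\rho)\ge\rho r/8$, and Lemma (1) completes the argument.

(iii) At dyadic level $j$, the Cauchy–Schwarz inequality gives

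$$\mathbb E\sum_Q|\hat\mu_n(Q)-\hat\mu^*_m(Q)|\le2\wedge\sqrt{\frac{2^{jd}\wedge n}m}\le2\sqrt{\frac{2^{jd}\wedge n\wedge m}m}.$$

Insert this in (P4) and split the sum at $2^j=(n\wedge m)^{1/d}$. The two parts are geometric, with ratios $2^{d/2-1}\ge\sqrt2$ and $1/2$. This gives the upper bound with an absolute constant.

If $m\le n/2$, then $\mathsf S_{\rm new}=\mathsf S_{\rm fit}$, and (ii) gives the lower bound. Otherwise put $r=(2n)^{-1/d}/(2A)$. By (7), $\mathbb P(M_i(r)=0)\ge3/8$. If such an isolated point is drawn $B$ times, it must send mass $(1/n-B/m)_+$ over a distance of at least $r$.

The binomial variable $B$ has variance $v\ge m/(2n)\ge1/4$. Its fourth central moment is at most $3v^2+v\le7v^2$. Hölder's inequality gives $\mathbb E|B-m/n|\ge\sqrt{v/7}$. Therefore
$$\mathbb E\beta\ge\frac{3nr}{16m}\sqrt{v/7}\ge c\,\mathsf S_{\rm new}.\qquad∎$$

### Network constructions

Say that a map $f$ has *size* $(W,L)$ if there are $f_j\in\Phi(W,L)$ such that, for each $x$ in its domain, $f_j(x)=f(x)$ for all large $j$. Depths add under composition, and widths add under parallel evaluation. Carrying a real number through a layer costs two units.

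Such a map is realized exactly on any finite set. If it takes values in the unit cube, then $\bar f_j\to f$ in $L^1$ of every probability measure, by dominated convergence. Clipping costs one further layer. We use two building blocks.

**(B1)** For an integer $V\ge2$, the floor function on $[0,V^r)$ has size $(CV,Cr)$. Indeed, $\sigma(1+jt)-\sigma(jt)$ eventually equals $\mathbf 1\{t\ge0\}$. The leading base-$V$ digit is a sum of $V-1$ such indicators. Subtract its contribution and repeat.

**(B2)** A step function $v_0+\sum_iv_i\mathbf 1\{t\ge\tau_i\}$ with at most $13dV^2\ell$ jumps and at most $3d$ outputs has size $(CdV,C\ell)$. Replace each jump by a linear ramp on $[\tau_i-1/j,\tau_i]$ and apply (P1).

The next lemma stores gaps and increments, in the spirit of the sparse-vector encoding of [22].

**Lemma 5.** *Let $V,\ell,N,b$ be as in Lemma (3ii), and put $U=N2^b$. Let $u:\{0,\dots,U\}\to\mathbb Z^d$, and set $u(-1)=0$. Suppose that at most $N$ of the increments $u(t)-u(t-1)$ are nonzero, and that their norms sum to at most $U$. Then $u$ has size $(CdV,C\ell)$, with $C$ absolute.*

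*Proof.* By treating positive and negative parts separately, we may assume that the increments are coordinatewise nonnegative. Split each gap between jumps, and each jump, into pieces of size at most $2^b$. This adds at most $2N$ terms. Thus

$$u(t)=\sum_{i\le3N}\gamma_i\,\mathbf 1\{t\ge\alpha_1+\dots+\alpha_i\},\qquad\alpha_i\in\{0,\dots,2^b\},\quad\gamma_i\in\{0,\dots,2^b\}^d,$$

where zero terms are appended as needed. Put

$$w=\log V,\qquad g=1\vee\lfloor w/(6b)\rfloor,\qquad h=g(2b+2),\qquad r=\lceil\ell w/h\rceil.$$

Then $w/6\le h\le4\ell w$ and $rh\le5\ell w$. Group $g$ consecutive terms into a *tile*, and $r$ consecutive tiles into a *page*. The number of pages is at most
$$1+\frac{3N}{gr}\le1+\frac{12Nb}{\ell w}\le13dV^2\ell.$$

*Reading a tile.* Fix an output coordinate. A tile then consists of $g$ pairs of integers $(\alpha_i,\gamma_i)$, which we encode in binary as one integer $a<2^h$. For $t\in\mathbb Z$, define
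$$\operatorname{len}(a)=\sum_{i\le g}\alpha_i,\qquad\Psi(a,t)=\sum_{i\le g}\gamma_i\mathbf 1\{t\ge\alpha_1+\dots+\alpha_i\}.$$
We claim that both maps have size $(CV,C\lceil h/w\rceil)$.

If $g=1$, recover $\alpha_1$ and $\gamma_1$ by (B1), and use $\Psi=\gamma_1\wedge2^b\sigma(t-\alpha_1+1)$.

If $g\ge2$, then $gb\le w/6$. Hence $2^h\le V^{2/3}$ and $g2^b\le2^{gb}\le V^{1/6}$. Clipping $t$ to $[-1,g2^b]$ does not change $\Psi$ and leaves at most $3V$ pairs $(a,t)$. An affine map sends these pairs to distinct real numbers. One hidden layer of width $CV$ then interpolates both tables. This proves the claim.

*Reading a page.* For page $j$, let $\tau_j$ and $y_j$ be the sums of the $\alpha_i$ and of the $\gamma_i$ over all earlier pages. In each output coordinate, store the tile codes $a_1,\dots,a_r$ of the page as the number $\sum_la_l2^{-hl}$. These numbers form a vector $z_j\in[0,1)^d$.

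Given $t$, use (B2) to retrieve $(\tau_j,y_j,z_j)$ for the last page with $\tau_j\le t$. Earlier pages contribute to $u(t)$ in full, and later pages contribute nothing. So, in each coordinate,

$$u(t)=y_j+\sum_{l=1}^r\Psi\Big(a_l,\ t-\tau_j-\sum_{l'<l}\operatorname{len}(a_{l'})\Big).$$

Evaluate this sum in $r$ rounds. Each round extracts $a=\lfloor2^hz\rfloor$, replaces $z$ by $2^hz-a$, and updates the running sum and the offset. The width is $CV$ and the total depth is $Cr\lceil h/w\rceil\le C\ell$. Running the $d$ coordinates in parallel completes the proof. ∎

***Proof of Lemma (3).*** Order the atoms $x_i$ of positive weight $\pi_i$ along the Hilbert curve. By (P2) and concavity,

$$\sum_i|x_{i+1}-x_i|\le4N^{1-1/d}.\tag{8}$$

Let $T$ denote the first source coordinate. For each atom but the last, define a threshold $\tau_i$ as follows.

- If $\zeta=\nu$, take a $(\pi_1+\dots+\pi_i)$-quantile of $T$.
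- If $\zeta=\hat\nu_m$, take the order statistic of $T$ of rank $m(\pi_1+\dots+\pi_i)+1$.

In both cases the function
$$f(t)=x_1+\sum_i(x_{i+1}-x_i)\mathbf 1\{t\ge\tau_i\},$$
applied to the first coordinate, almost surely pushes $\zeta$ to $\pi$. Part (i) follows from (B2).

For (ii), let $U=N2^b$ and $\delta=10N^{-1/d}2^{-b}$. Define $u(j)=\lfloor f(j/U)/\delta\rfloor$ coordinatewise. Counting its initial value, $u$ has at most $N$ nonzero increments. By (8), their norms sum to at most
$$5N^{1-1/d}/\delta+N=U/2+N\le U.$$
So Lemma (5) applies.

Since $U<(dV)^{7\ell}$, (B1) in base $dV$ computes $\lceil Ut\rceil=U-\lfloor U-Ut\rfloor$ on $[0,1]$ with size $(CdV,C\ell)$. The map $\tilde f(t)=\delta u(\lceil Ut\rceil)$ therefore has size $(CdV,C\ell)$. It takes values in the cube, and

$$|\tilde f(t)-f(t)|\le\delta+\sum_i|x_{i+1}-x_i|\,\mathbf 1\{\tau_i-1/U<t<\tau_i\}.\tag{9}$$

Each interval in (9) has expected $\zeta$-mass at most $A/U$. This is clear for $\zeta=\nu$. For $\zeta=\hat\nu_m$, the distribution function of $T$ is $A$-Lipschitz and turns the sample into uniform order statistics $\xi_{(1)}<\dots<\xi_{(m)}$. A difference $\xi_{(j)}-\xi_{(j-l)}$ has the law of $\xi_{(l)}$. The expected number of sample points in the interval is thus at most
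$$\sum_{l\le m}\mathbb P(\xi_{(l)}\le A/U)\le mA/U.$$

Integrating (9) and using (8) gives $\mathcal E\le(10+4A)N^{-1/d}2^{-b}$. ∎

### Remaining proofs

***Proof of Lemma (4).*** After padding with zero units and identity layers, every network has exactly $L$ hidden layers of width $W$. It is described by a vector $\theta\in\mathbb R^P$ with $P\le4W^2L$. Note that $P\ln(2Pd)\le CdK^*$.

*Step 1: solution sets.* Consider at most $P$ equations, each prescribing one output coordinate at one fixed input. We claim that their solution set in $\mathbb R^P$ has at most $e^{CdK^*}$ connected components.

Once the signs in the earlier layers are fixed, the pre-activations of the next layer at these inputs are at most $PW$ polynomials of degree at most $L$. By (P3), and by direct counting, there are at most $(8eWL)^{PL}\wedge3^{PWL}$ complete sign patterns.

The solutions with a given pattern realize a single sign condition on at most $P(WL+1)$ polynomials of degree at most $L+1$. By (P3), they form at most $(CWL^2)^P$ components. Multiplying the two bounds proves the claim.

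*Step 2: boxes.* Fix $M$ inputs, and let $f:\mathbb R^P\to\mathbb R^{Md}$ list the outputs at these inputs. In each coordinate choose at most $C/\varepsilon$ levels, with gaps below $\varepsilon/2$, starting below $0$ and ending above $1$. The levels cut $\mathbb R^{Md}$ into closed boxes, some of them unbounded.

The map $f$ is locally Lipschitz, so its image under any $P+1$ coordinates is Lebesgue null. After small independent shifts of the levels in each coordinate, no $f(\theta)$ has more than $P$ coordinates lying on levels.

Let $B$ be a box that meets the image of $f$. Choose $\theta\in f^{-1}(B)$ for which the set $I$ of coordinates lying on levels is as large as possible. Let
$$Z=\{\theta':f_i(\theta')=f_i(\theta)\text{ for all }i\in I\}.$$
The set $Z\cap f^{-1}(B)$ is closed in $Z$. By maximality, at each of its points all coordinates outside $I$ lie strictly inside their intervals, so it is also open in $Z$. It therefore contains the component of $Z$ through $\theta$.

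The set $I$, its levels and this component determine $B$ up to $2^{|I|}$ choices. By Step 1, the image of $f$ meets at most $(CMd/\varepsilon)^Pe^{CdK^*}$ boxes.

*Step 3: packing.* Suppose that $N$ clipped networks are pairwise more than $\varepsilon$ apart in $L^1(\zeta)$. Draw $M=\lceil4\varepsilon^{-2}\ln2N\rceil$ inputs from $\zeta$. By Hoeffding's inequality and a union bound, with positive probability every pair is more than $\varepsilon/2$ apart on average over these inputs. No two of the networks then share a box, so

$$\ln N\le CdK^*+P\ln(Cd\varepsilon^{-3})+P\ln\ln2N.$$

Apply $P\ln x\le x/2+P\ln2P$ with $x=\ln2N$. This gives $\ln N\le C(dK^*+P\ln(1/\varepsilon))$. A maximal separated family is an $\varepsilon$-net in $L^1(\zeta)$, and its pushforwards form the required net. ∎

***Proof of Corollary (1).*** Take $\pi$ from Lemma (2i). The first coordinates of the $Y_j$ are almost surely distinct. Send consecutive runs of them, of lengths $m\pi_i$, to the atoms of $\pi$, and interpolate linearly between runs. This uses at most $2n-2$ breakpoints, so (1) and (P1) apply. ∎

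***Proof of Theorem (2).*** The lower bound follows by dropping the cyclic terms.

For the upper bound, let $F_0,G_0$ be any clipped networks from $\Phi(W,L)$, and put $S=W^{7L}$. We show that, almost surely,

$$\inf_{F,G\in\Phi(CW,CL)}\mathcal J(F,G)\le\lambda_1\|\hat\mu_n-(G_0)_\#\hat\nu_m\|+\lambda_2\|\hat\nu_m-(F_0)_\#\hat\mu_n\|+\frac CS\mathbf 1\{n\vee m>W^2L\}.\tag{10}$$

The objective involves only finitely many evaluations, so it is enough to construct maps of size $(CW,CL)$.

*Case $n\vee m\le W^2L$.* Choose $y_i$ arbitrarily close to $F_0(X_i)$, and $x_j$ arbitrarily close to $G_0(Y_j)$. Do this so that in each space the $n+m$ observed and chosen points have distinct first coordinates. By (B2), step functions of the first coordinate can realize
$$F(X_i)=y_i,\qquad F(x_j)=Y_j,\qquad G(Y_j)=x_j,\qquad G(y_i)=X_i.$$
Both cyclic terms vanish, which gives (10).

*Case $n\vee m>W^2L$.* Put $D=(2S+1)^{d\vee k}$. For $x\in[0,2]^d$, let $\operatorname{code}(x)<D$ be the integer whose base-$(2S+1)$ digits are the coordinates of $\lfloor Sx\rfloor$. For $t\ge0$, let $\operatorname{dec}_d(t)$ be the vector of the last $d$ digits of $\lfloor t\wedge D\rfloor$, divided by $S$. Then $\operatorname{dec}_d(\operatorname{code}(x))=\lfloor Sx\rfloor/S$. Use the same notation in dimension $k$.

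Let $\tau(z)$ be the fractional part of $Sz_1$. Almost surely $\tau$ is positive at every observation. Choose $\eta>0$ with $\eta D$ smaller than all these values. With $e_1$ the first unit vector, define on $[0,2]^d$

$$F(x)=\begin{cases}\operatorname{dec}_k(\tau(x)/\eta),&\tau(x)<\eta D,\\[2pt] S^{-1}\big(\lfloor SF_0(x)\rfloor+\eta\operatorname{code}(x)\,e_1\big),&\tau(x)\ge\eta D.\end{cases}$$

Define $G$ symmetrically. By (B1), each branch has size $(CW,CL)$. The two branch values $v,v'$ have entries in $[0,2]$, so the indicator $\chi$ of the first case selects between them through $\sigma(v-2(1-\chi))+\sigma(v'-2\chi)$.

Each $X_i$ takes the second branch. Hence $|F(X_i)-F_0(X_i)|\le1/S$ and $\tau(F(X_i))=\eta\operatorname{code}(X_i)<\eta D$. The point $F(X_i)$ therefore takes the first branch of $G$, and $G(F(X_i))=\lfloor SX_i\rfloor/S$. The same reasoning applies to the $Y_j$. This proves (10).

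Finally, take infima over $F_0,G_0$ in (10), take expectations, and apply Theorem (1a) in both directions. If $n>W^2L$, then
$$\mathsf R(K,c)\ge K^{-1}e^{-K/n}\ge W^{-5L}W^{-2L}=1/S,$$
and the symmetric bound holds if $m>W^2L$. The last term of (10) is thus absorbed. Running the argument with $\lfloor W/C\rfloor$ and $\lfloor L/C\rfloor$ in place of $W$ and $L$ changes only the constants. ∎
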